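# Distributed Set Cover Without the ε: Θ(Δ) Deterministic Rounds for Fixed Frequency, Independent of Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Even, Ghaffari and Medina [DISC'18] showed that, for constant $f$ and $\varepsilon>0$, minimum set cover can be approximated within $f(1+\varepsilon)$ in $O(\log\Delta/\log\log\Delta)$ deterministic rounds. Here $f$ bounds the element frequencies and $\Delta$ bounds the set sizes. We show that removing the $\varepsilon$ is exponentially more expensive. For every fixed $f\ge2$, an $f$-approximation of unweighted set cover takes $\Theta(\Delta)$ rounds, for deterministic algorithms whose running time does not depend on the size of the network.

The lower bound allows unique identifiers and unbounded messages. For $f=2$ it shows that the $O(\Delta)$-round 2-approximation of vertex cover by Åstrand and Suomela [SPAA'10] is optimal in this class. A linear lower bound was previously known for computing a maximal dual solution, but not for the approximation problem itself. The upper bound needs neither identifiers nor port numbers, uses $O(\log(f\Delta))$-bit messages, and improves the known $O(f^2\Delta^2)$ rounds to $O(\Delta+f\log(f\Delta))$. For the same class and fixed $f$, we also determine the round complexity of $f(1+\varepsilon)$-approximation, up to a constant factor, for every $\varepsilon\le1/\Delta$.

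**Keywords and phrases** Distributed Algorithms, Lower Bounds, Set Cover, Vertex Cover, Primal-Dual

## 1 Introduction and Related Work

The sequential primal-dual algorithm for set cover achieves ratio exactly $f$. Its fastest distributed versions achieve $f(1+\varepsilon)$. This paper determines the cost of closing that gap in the setting of Even, Ghaffari and Medina [9]: unweighted instances, deterministic algorithms, and a number of rounds that does not grow with the network.

### 1.1 Background

**Set Cover.** The input is a family of sets, each of size at most $\Delta$, in which every element belongs to at least one and at most $f$ sets. The task is to cover all elements by as few sets as possible. Vertex cover in graphs of maximum degree $\Delta$ is a special case with $f=2$.

**Distributed Model.** Every set and every element is a processor, and each element is linked to the sets that contain it. Communication proceeds in synchronous rounds. We call an algorithm *strictly local* if its number of rounds depends only on $f$, $\Delta$ and $\varepsilon$, and not on the number $n$ of processors.

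**The Threshold.** No deterministic strictly local algorithm approximates vertex cover within a constant smaller than 2, even on cycles [7, 15]. Every constant larger than 2 takes $\Theta(\log\Delta/\log\log\Delta)$ rounds [4, 13]. At ratio exactly 2, the best upper bound is $O(\Delta)$ [2]. To our knowledge, the known lower bounds were at most logarithmic in $\Delta$.

### 1.2 Our Result

We write $\log$ for the binary logarithm. For $\Delta\ge2$ and $0<\varepsilon\le1/\Delta$, let

$$\lambda=\frac{\log(1/\varepsilon)}{\log\Delta},\qquad T^*(\Delta,\varepsilon)=\min\left\{\Delta,\ \frac{\log(1/\varepsilon)}{\log(1+\lambda)}\right\},$$

and let $T^*(\Delta,0)=\Delta$. Since $\lambda\ge1$, we always have $T^*\ge\log\Delta$.

► **Theorem 1.** *Let $f,\Delta\ge2$ and $0\le\varepsilon\le1/\Delta$. Consider $f(1+\varepsilon)$-approximation of unweighted set cover with frequency at most $f$ and set size at most $\Delta$.*

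*(a) There is a deterministic algorithm that takes $O(T^*(\Delta,\varepsilon)+f\log(f\Delta))$ rounds. It runs in anonymous networks without port numbers and uses $O(\log(f\Delta))$-bit messages.*

*(b) If $\Delta\ge\Delta_0(f)$ and $n\ge n_0(f,\Delta)$, then every deterministic algorithm for $n$-processor networks needs more than $\lfloor T^*(\Delta,\varepsilon)/(32f)\rfloor$ rounds. This holds even with identifiers $1,\dots,n$, port numbers and unbounded messages.*

Thus, for fixed $f$ and $\varepsilon\le 1/\Delta$, the deterministic strictly local complexity is $\Theta(T^*)$. The main case is $\varepsilon=0$.

► **Corollary 2.** *For every fixed $f\ge2$, deterministic strictly local $f$-approximation of unweighted set cover takes $\Theta(\Delta)$ rounds. In particular, this holds for 2-approximation of minimum vertex cover.*

For fixed $f$, the complexity in this class now behaves as follows.

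| $\varepsilon$ | Rounds | Source |
|---|---|---|
| positive constant | $\Theta(\log\Delta/\log\log\Delta)$ | [4, 9, 13] |
| $1/\Delta$ | $\Theta(\log\Delta)$ | Theorem 1 |
| $\Delta^{-\Delta}\le\varepsilon\le2^{-\log^2\Delta}$ | $\Theta\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$ | Theorem 1 |
| $0\le\varepsilon\le\Delta^{-\Delta}$ | $\Theta(\Delta)$ | Theorem 1 |

The threshold $n_0$ comes from Ramsey's theorem and is very large. This cannot be avoided: with identifiers, a variant of our algorithm achieves ratio $f$ in $O(f\log(f\Delta)+\log^*n)$ rounds (Section 8). The lower bound makes no claim about randomized algorithms.

### 1.3 The Main Related Work and Comparison of Techniques

**Exact Primal-Dual.** The algorithm of Bar-Yehuda and Even [5] computes a maximal fractional packing of the elements and outputs the saturated sets. For vertex cover, Åstrand et al. [1] made this strictly local with $O(\Delta^2)$ rounds. Åstrand and Suomela [2] improved the bound to $O(\Delta)$ using port numbers. For unweighted set cover, they obtained $O(f^2\Delta^2)$ rounds without port numbers.

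**Relaxed Primal-Dual.** Accepting nearly saturated sets is much faster [4, 9]. Ben-Basat, Even, Kawarabayashi and Schwartzman [6] obtain ratio $f+\varepsilon$ in $O(\log\Delta+f\log(f/\varepsilon))$ rounds, among other bounds. Theorem 1(a) shows that this logarithmic dependence on $1/\varepsilon$ is not optimal for unweighted instances.

**Lower Bounds.** Kuhn, Moscibroda and Wattenhofer [13] proved the $\Omega(\log\Delta/\log\log\Delta)$ bound for every constant ratio. The work closest to ours is by Göös, Hirvonen and Suomela [12], who showed that a strictly local algorithm needs $\Omega(\Delta)$ rounds to compute a *maximal fractional matching*. Their hard instances are lifts of graphs with a loop at every vertex. These have perfect fractional matchings, so selecting every vertex is a 2-approximation that needs no communication. Hence their instances give no lower bound for vertex cover.

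**Our Method, in a Nutshell.** For the lower bound, we build an instance in which every set lies in a group of $f$ indistinguishable sets that are the only ones containing some element. A deterministic algorithm must then select essentially all sets. Nevertheless, slightly less than a $1/f$ fraction of the sets form a cover.

We first extend the unfold-and-mix argument of [12] to hypergraphs, signed weights and approximate saturation. Linear programming duality turns the resulting impossibility into a signed measure on local views. That measure tells us how to rewire a union of loopy instances so that the optimum drops while no local view changes. Assembling a finite graph from consistent local counts is an old idea, used for example by Leighton [14]. To handle identifiers, we follow the ordered lifts of [11] and the Ramsey argument of [18].

For the upper bound, a variant of the first phase of [2] either nearly saturates a set or breaks symmetry around it. A doubling and halving process in the style of [6, 9] then completes the cover. Instead of saturating the newly selected sets exactly, we delete a $1/\mathrm{poly}(\Delta)$ fraction of those that are redundant. This pays for their entire error. The deletion is a form of local derandomization (compare [10]), scheduled by an error-correcting code.

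**A conceptual contribution.** A covering algorithm is not required to produce a dual solution, so one might hope that it can avoid the cost of computing one. Lemma 13 shows why this hope fails here. If local rules cannot saturate loopy instances, then there is another instance on which local algorithms output too large a cover.

### 1.4 Other related work

If the running time may depend on $n$, maximal matching gives a 2-approximation in $O(\Delta+\log^*n)$ rounds [19]. The known lower bounds for maximal matching [3] do not transfer to vertex cover. For weighted set cover, ratio $f$ is achievable in $O(f\log n)$ rounds [6]. Davies-Peck [8] gives a randomized $(2+\varepsilon)$-approximation of vertex cover in $O(\log n/\log^2\log n)$ rounds.

## 2 Problem Definition and Model of Computation

### 2.1 Vertex Cover in Hypergraphs

As in [9], we view sets as vertices and elements as edges of a hypergraph $H=(V,E)$. Every edge has at most $f$ members, and every vertex lies in at most $\Delta$ edges. A *cover* is a set of vertices that meets every edge, and $\mathrm{opt}$ is the minimum size of a cover.

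For $y:E\to\mathbb R_{\ge0}$, let $y[v]=\sum_{e\ni v}y(e)$. The *slack* of $v$ is $s(v)=1-y[v]$. We call $y$ a *packing* if all slacks are nonnegative. Every packing satisfies $\sum_ey(e)\le\mathrm{opt}$.

### 2.2 The Network

The network is the incidence graph of $H$. Each processor knows $f$, $\Delta$, $\varepsilon$, and whether it is a vertex or an edge.

In the upper bound, a processor sends the same message to all its neighbors and receives the multiset of their messages.

In the lower bound, the output of a vertex after $t$ rounds may be any function of $n$ and of its radius-$t$ ball, including identifiers, degrees and port numbers. Instances need not be connected. For $f=2$, two rounds in the incidence graph simulate one round in the graph itself, so the lower bound also applies to the usual model for vertex cover.

## 3 Algorithm Description

Isolated vertices stay out of the cover and are ignored in Sections 3–5. The algorithm has an integer parameter $T\ge1$. Define

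$$\rho=\begin{cases}0&\text{if }T\ge\Delta,\\ (\ln\Delta/T)^T&\text{otherwise,}\end{cases}$$

and assume $\rho<1$. The remaining parameters are

$$\ell=\lceil\log(2\Delta)\rceil,\qquad L=9\ell,\qquad\theta=2^{-L-1},\qquad\eta=\frac{\theta}{2f\Delta}.$$

Fix a prime $q$ with $4\Delta<q\le8\Delta$. A *label* is an element of $\mathbb F_q^2$. Assign to each label an $L$-bit codeword so that distinct codewords differ in at least $\ell$ positions. A greedy choice works, because each chosen word excludes at most $(eL/\ell)^\ell<2^{5\ell}$ words and $q^2\le2^{4\ell}$.

### 3.1 The Algorithm (ALG)

**Stage 1: Saturate or separate.** Set $y(e)=1/(2\Delta)$ for all $e$, and let $E_0=E$. Write $d_i(v)$ for the number of edges of $E_i$ that contain $v$. For $i=0,\dots,T-1$:

1. Let $E_{i+1}$ consist of the edges of $E_i$ whose members all have the same value of $d_i$.
2. Simultaneously for all $e\in E_{i+1}$, increase $y(e)$ by $s(v)/d_i(v)$, where $v$ is any member of $e$.

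Let $C_1=\{v:s(v)\le\rho\}$.

Next, give every vertex the label $(0,0)$. For $i=T-1,\dots,0$:

1. A vertex $v$ with label $(a,b)$ forms the polynomial $P_v(z)=a+bz+d_i(v)z^2$ over $\mathbb F_q$.
2. Each edge announces the lexicographically smallest and largest polynomials of its members.
3. Vertex $v$ picks the least $z$ such that $P_v(z)\ne P(z)$ for every polynomial $P\neq P_v$ announced to it. Its new label is $(z,P_v(z))$.

This is Linial's color reduction [16]. A suitable $z$ exists because at most $4\Delta$ values are excluded.

**Stage 2: Complete the cover.** A vertex is *open* if it is outside $C_1$ and its slack exceeds $\eta$. An edge is *live* if all its members are open. Set $x(e)=\eta/(2\Delta)$ for all $e$, and let $X(v)$ be the sum of $x(e)$ over the live edges at $v$. With $h=\lceil8\ln(1/\eta)\rceil$, repeat the following $J=2fh+\lceil\log(2\Delta/\eta)\rceil$ times:

1. An open vertex $v$ declares itself *heavy* if $X(v)>s(v)/8$.
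2. Each live edge adds $x(e)$ to $y(e)$. It then halves $x(e)$ if it has a heavy member, and doubles $x(e)$ otherwise.

Let $C_2=\{v\notin C_1:s(v)\le\eta\}$.

**Stage 3: Delete vertices.** An edge is *full* if it has exactly $f$ members and all of them lie in $C_1\cup C_2$. Let $Z$ be the set of vertices of $C_2$ all of whose edges are full, and let $S_0=Z$.

For an edge $e\subseteq Z$, let $a_i(e)$ be the number of positions $j>i$ at which the codewords of its members are not all equal. For $i=1,\dots,L$:

1. Split each edge $e\subseteq S_{i-1}$ into parts $e^0,e^1$ according to the $i$-th codeword bit. For $p\in[0,1]^{S_{i-1}}$, define
$$\Psi_i(p)=\sum_{v\in S_{i-1}}p_v-\sum_{e\subseteq S_{i-1}}|e|\,2^{-a_i(e)}\prod_{b:\,e^b\ne\emptyset}\Big(\frac1{|e^b|}\sum_{v\in e^b}p_v\Big).$$
2. Start from $p\equiv1/2$. All vertices with bit 0 simultaneously set $p_v=1$ if $\partial\Psi_i/\partial p_v\ge0$, and $p_v=0$ otherwise. Then the vertices with bit 1 do the same at the updated point.
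3. Let $S_i=\{v\in S_{i-1}:p_v=1\}$.

Obtain $S$ from $S_L$ by removing the members of every edge contained in $S_L$.

**Output:** $C=(C_1\cup C_2)\setminus S$.

## 4 Analysis

We first show that $C$ is a cover and compare its size with the final packing. We then count iterations.

### 4.1 Approximation Ratio

► **Claim 3.** *Stage 1 is well defined and maintains a packing. Every member of an edge of $E_T$ belongs to $C_1$.*

**Proof.** The initial slack is $1-d_0(v)/(2\Delta)$. Suppose inductively that the slack before iteration $i$ is a function of $d_0(v),\dots,d_i(v)$. The members of an edge of $E_{i+1}$ agree on these numbers, so they agree on the increment. If $d_i(v)>0$, the iteration multiplies $s(v)$ by $1-d_{i+1}(v)/d_i(v)\ge0$. Otherwise it leaves $s(v)$ unchanged. This completes the induction and proves feasibility.

Now suppose $d_T(v)\ge1$. By $1-u\le\ln(1/u)$ and the AM–GM inequality,

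$$s(v)\le\prod_{i<T}\Big(1-\frac{d_{i+1}(v)}{d_i(v)}\Big)\le\prod_{i<T}\ln\frac{d_i(v)}{d_{i+1}(v)}\le\Big(\frac{\ln\Delta}{T}\Big)^T.$$

If $T\ge\Delta$, two consecutive terms of $\Delta\ge d_0(v)\ge\dots\ge d_T(v)\ge1$ among the $d_i(v)$ are equal, so $s(v)=0$. In both cases $s(v)\le\rho$. ◀

► **Claim 4.** *Every edge outside $E_T$ has two members with different final labels.*

**Proof.** We show by downward induction that, after labeling step $i$, the statement holds for all edges of $E_i\setminus E_T$. Before that step, the members of such an edge either have different labels (if it lies in $E_{i+1}$) or different values of $d_i$ (if it does not). So its smallest and largest polynomials differ. Consider a member holding each. They either choose different points $z$, or choose the same point and obtain different values there. ◀

► **Claim 5.** *Stage 2 maintains a packing, and $C_1\cup C_2$ is a cover.*

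**Proof.** We show that $X(v)\le s(v)/2$ for every open $v$ at the start of each iteration. This holds initially. Let primes denote values after the iteration. Then $s'(v)=s(v)-X(v)\ge s(v)/2$. If $v$ is heavy, then $X'(v)\le X(v)/2\le s(v)/4$. Otherwise, $X'(v)\le2X(v)\le s(v)/4$. Thus the invariant is preserved. Vertices that are not open lie in no live edge, so $y$ remains a packing.

An iteration in which $v$ is heavy multiplies its slack by at most $7/8$. Hence each vertex is heavy at most $h$ times. An edge that is still live after $J$ iterations has been halved at most $fh$ times, so

$$x(e)\ge\frac{\eta}{2\Delta}\,2^{J-2fh}\ge1.$$

This contradicts the invariant. Therefore every edge has a member in $C_1\cup C_2$. ◀

► **Claim 6.** *The set $S$ contains no edge, and $|S|\ge\theta|Z|$.*

**Proof.** The first assertion is immediate. For the second, let

$$\Phi_i=|S_i|-\sum_{e\subseteq S_i}|e|\,2^{-a_i(e)}.$$

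By Claims 3 and 4, every edge $e\subseteq Z$ has $a_0(e)\ge\ell$. Hence $\Phi_0\ge|Z|-\Delta|Z|2^{-\ell}\ge|Z|/2$.

Consider $\Psi_i$ at $p\equiv1/2$. An edge with one nonempty part has $a_i=a_{i-1}$ and product $1/2$. An edge with two nonempty parts has $a_i=a_{i-1}-1$ and product $1/4$. Thus $\Psi_i(p)=\Phi_{i-1}/2$.

When the variables of one bit class are fixed, $\Psi_i$ is affine in the variables of the other class. So neither rounding step decreases it. At the final integral point, every product is nonnegative, and it equals 1 for each edge contained in $S_i$. Therefore $\Phi_i\ge\Psi_i(p)\ge\Phi_{i-1}/2$.

Finally, $a_L\equiv0$, so $|S|\ge\Phi_L\ge2^{-L-1}|Z|$. ◀

► **Claim 7.** *The output $C$ is a cover, and $|C|\le f\cdot\mathrm{opt}/(1-\rho)$.*

**Proof.** An edge that misses $S$ remains covered. An edge that meets $S$ is full and is not contained in $S$, so it also remains covered.

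Let $B$ be the set of edges with $|e\cap C|<f$. Every vertex of $(C_2\setminus Z)\cup S$ lies in an edge of $B$. By Claim 6,

$$f|B|\ge|C_2\setminus Z|+|S|\ge\theta|C_2|.$$

Every edge has $y(e)\ge1/(2\Delta)$, and $|B|/(2\Delta)\ge\eta|C_2|$. Consequently,

$$\begin{aligned}f\cdot\mathrm{opt}\ \ge\ f\sum_ey(e)&=\sum_{v\in C}y[v]+\sum_ey(e)\big(f-|e\cap C|\big)\\&\ge(1-\rho)|C_1|+(1-\eta)|C_2\setminus S|+\eta|C_2|\\&\ge(1-\rho)|C|.\qquad◀\end{aligned}$$

### 4.2 Bounding the Number of Rounds

We have $L=O(\log\Delta)$ and $\log(1/\eta)=O(\log(f\Delta))$. The three stages have $2T$, $J$ and $L$ iterations, which gives the following bound.

► **Observation 8.** *ALG performs $O(T+f\log(f\Delta))$ iterations.*

## 5 Distributed Implementation

In Stage 1, vertices broadcast $d_i(v)$ and edges broadcast whether they belong to $E_{i+1}$. A vertex computes its slack from its own degree sequence, so packing values are never transmitted. Each labeling message consists of a constant number of field elements.

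In Stage 2, vertices broadcast whether they are open and whether they are heavy. Each live edge broadcasts the integer $\log(2\Delta x(e)/\eta)$, whose absolute value is at most $J$.

In Stage 3, vertices broadcast their membership in the current sets, their codewords and their values $p_v\in\{0,\frac12,1\}$. Each edge replies with its contribution to the partial derivative for each of the two bit classes. Each contribution is described by a constant number of integers of magnitude $O(f+L)$.

Every step uses only the multiset of received messages. We obtain the following.

► **Lemma 9.** *Each iteration of ALG takes $O(1)$ rounds with $O(\log(f\Delta))$-bit messages, without identifiers or port numbers.*

## 6 The Lower Bound

Throughout this section, let $k=\lfloor\Delta/f\rfloor$, let $t$ be an integer with $1\le t\le k/16$, and set

$$\varphi=\min\Big\{\frac12,\ \frac{\ln(k/(8t))}{2t}\Big\},\qquad\alpha=\frac18\Big(\frac{\varphi}{4f}\Big)^t,\qquad\varepsilon_t=\alpha f^{-t}.$$

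► **Theorem 10.** *For all sufficiently large $n$, no deterministic $t$-round algorithm achieves ratio $f(1+\varepsilon_t)$ on all $n$-processor instances of rank at most $f$ and maximum degree at most $\Delta$.*

### 6.1 Frames and Rewiring

A *frame* consists of a finite vertex set and a finite collection of *tuples*. A tuple $e$ has a color in $\{1,\dots,k\}$ and $f$ entries $e_0,\dots,e_{f-1}$, which are vertices and may coincide. For every vertex $v$, color $c$ and position $j$, there is at most one tuple of color $c$ with $e_j=v$. If there is one, we say that $v$ has the *port* $(c,j)$, which leads to that tuple. Thus a vertex has at most $kf\le\Delta$ ports.

A *cover* of a frame is a vertex set that contains an entry of every tuple. A *loop* is a tuple whose entries are all equal. A frame is *loopy* if every vertex has a loop.

Views and types are defined recursively:

- All vertices have the same *0-view*.
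- The *$s$-type* of a tuple is its color together with the list of the $s$-views of its entries.
- The *$(s+1)$-view* of a vertex lists its ports and the $s$-type of the tuple at each port.

By induction, the $(s+1)$-view determines the $s$-view.

A frame is *$t$-forced* if every vertex is an entry of some tuple whose entries all have the same $t$-view. This property depends only on the $(t+1)$-views that occur in the frame. Every loopy frame is $t$-forced.

An *$s$-rewiring* permutes, for each $s$-type and each position $j$, the $j$-th entries of the tuples of that type. The result is again a frame, and every vertex keeps its ports.

► **Claim 11.** *An $s$-rewiring preserves the $(s+1)$-view of every vertex.*

**Proof.** Suppose that all $i$-views are preserved, for some $i\le s$. Each entry of a tuple is replaced by a vertex with the same old $s$-view, so each tuple keeps its $i$-type. Each port now leads to a tuple with the same old $s$-type as before, and hence with the same $i$-type. So all $(i+1)$-views are preserved. ◀

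### 6.2 No Local Rule Saturates All Loopy Frames

A *rule* $y$ assigns a real weight, possibly negative, to every $t$-type. The *load* of a vertex is the sum, over its ports, of the weights of the tuples at those ports. It depends only on the $(t+1)$-view of the vertex.

► **Lemma 12.** *For every rule, some loopy frame with at most $f^t$ vertices has a vertex whose load differs from 1 by more than $\alpha$.*

**Proof.** Suppose that some rule gives loads within $\alpha$ of 1 in all such frames. If $v$ has a loop of color $c$ in a frame $P$, let $w_P(v,c)$ be $f$ times the weight of that loop. This is the loop's contribution to the load of $v$.

A *phase function* $\omega$ assigns a complex $f$-th root of unity to every vertex so that $\sum_j\omega(e_j)=0$ for every tuple $e$ that is not a loop. In a frame $P$ with a phase function, the non-loop tuples cancel in the following sum:

$$\sum_{v\in P}\omega(v)\,\mathrm{load}_P(v)=\sum_{\text{loops }(v,c)\text{ of }P}\omega(v)\,w_P(v,c).\tag{1}$$

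Define

$$b_s=(1-\varphi)^s\,\frac k4-s,\qquad\delta_s=\frac14\Big(\frac\varphi4\Big)^s.$$

Since $(1-\varphi)^t\ge e^{-2\varphi t}\ge8t/k$, we have $b_s\ge t\ge1$ for all $s\le t$.

For $s=0,\dots,t$, we construct frames $P,Q$ with phase functions, a set $U$ identified with a subset of the vertices of each, and a set $\Lambda$ of pairs $(u,c)$ with $u\in U$. They will satisfy:

1. Each frame has at most $f^s$ vertices and at least $b_s$ loops at every vertex.
2. Each $u\in U$ has the same phase and the same $s$-view in $P$ and in $Q$.
3. For every $(u,c)\in\Lambda$, the vertex $u$ has a loop of color $c$ in both frames, and
$$\Big|\sum_{(u,c)\in\Lambda}\omega(u)\big(w_P(u,c)-w_Q(u,c)\big)\Big|\ge\delta_s.\tag{2}$$

At $s=t$ this is a contradiction. Corresponding loops then have the same $t$-type, so every term of (2) vanishes.

*Base case.* Let $P$ be a single vertex with $k$ loops. Let $Q$ be a single vertex with loops of the $\lfloor k/2\rfloor$ colors that have the smallest values of $w_P$. Identify the two vertices, give them phase 1, and let $\Lambda$ consist of the loops of $Q$. These loops contribute at least $1-\alpha$ in $Q$ and at most $(1+\alpha)/2$ in $P$. The difference is at least $1/4$.

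*Choosing loops.* Suppose the construction is given for some $s<t$. Multiply the sum in (2) by a complex number of modulus 1 that makes it real and positive, and consider the real parts of its terms. If $u$ occurs in $n_u$ pairs of $\Lambda$, take the $\lceil\varphi n_u\rceil$ pairs at $u$ with the largest real parts, and keep those whose real part is positive. Let $R$ be the set of all kept pairs. It carries at least a $\varphi$ fraction of the total positive real part, so

$$\Big|\sum_{(u,c)\in R}\omega(u)\big(w_P(u,c)-w_Q(u,c)\big)\Big|\ge\varphi\delta_s.\tag{3}$$

*Mixing.* Take disjoint copies $P^0,\dots,P^{f-2}$ of $P$, and let $P^{f-1}$ be a copy of $Q$. Multiply the phases in $P^i$ by $\zeta^i$, where $\zeta$ is a primitive $f$-th root of unity. Write $u^i$ for the copy of $u\in U$ in $P^i$.

For each $(u,c)\in R$, replace the $f$ loops of color $c$ at $u^0,\dots,u^{f-1}$ by the $f$ cyclic shifts of $(u^0,\dots,u^{f-1})$, all of color $c$. Call the resulting frame $M$.

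The replaced loops have the same $s$-type, so this operation is an $s$-rewiring. By Claim 11, it preserves all $(s+1)$-views. The phases on each new tuple sum to zero. The frame $M$ has at most $f^{s+1}$ vertices. A vertex with $b$ loops loses at most $\varphi b+1$ of them, so every vertex keeps at least $b_{s+1}$. In particular, all loads in $M$ are within $\alpha$ of 1.

*Following the discrepancy.* For $(u,c)\in R$, let $z(u,c)$ be the total weight of the $f$ new tuples. Each of them contains each $u^i$ exactly once. Together they therefore contribute the same amount $z(u,c)$ to the load of every $u^i$. By (3), one of the two quantities

$$\Big|\sum_R\omega\,(w_P-z)\Big|,\qquad\Big|\sum_R\omega\,(w_Q-z)\Big|$$

is at least $\varphi\delta_s/2$.

Suppose it is the first. Identify $P$ with $P^0$, and let $\Lambda'$ be the set of all loops of $P$ outside $R$. The old non-loop tuples of $P^0$ still cancel, so

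$$\sum_{v\in P^0}\omega(v)\,\mathrm{load}_M(v)=\sum_{\Lambda'}\omega\,w_M+\sum_R\omega\,z.$$

Subtract this from (1). The left-hand sides differ by at most $2\alpha f^s\le\delta_{s+1}$ in absolute value. Hence

$$\Big|\sum_{\Lambda'}\omega\,(w_P-w_M)\Big|\ge\frac{\varphi\delta_s}{2}-\delta_{s+1}=\delta_{s+1}.$$

Thus the frames $P$ and $M$, with common vertex set $V(P)$ and loop set $\Lambda'$, satisfy the three conditions for $s+1$.

In the second case, divide all phases of $M$ by $\zeta^{f-1}$ and apply the same argument to $Q=P^{f-1}$. ◀

### 6.3 From Rules to a Small Cover

► **Lemma 13.** *There is a $t$-forced frame with vertex set $V$ and a cover $C$ such that $|C|<(1-\varepsilon_t)|V|/f$.*

**Proof.** Let $\mathcal X$ be the finite set of $(t+1)$-views that occur in loopy frames with at most $f^t$ vertices. For $x\in\mathcal X$ and a $t$-type $\tau$, let $A(x,\tau)$ be the number of ports of $x$ that lead to a tuple of type $\tau$. The load vector of a rule $y$ is $Ay$.

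By Lemma 12, the all-ones vector has $\ell_\infty$-distance greater than $\alpha$ from the column space of $A$. By linear programming duality, there is a vector $\mu\in\mathbb R^{\mathcal X}$ with

$$\sum_x\mu(x)A(x,\tau)=0\ \text{ for all }\tau,\qquad\sum_x\mu(x)>\alpha\|\mu\|_1.\tag{4}$$

Since $A$ is integral and the inequality is strict, we may take $\mu$ rational and then scale it to be integral.

For each $x$, take $|\mu(x)|$ copies of a loopy frame with at most $f^t$ vertices in which $x$ occurs. Let $G$ be the disjoint union of all these copies, and let $N(x)$ be its number of vertices with view $x$. Then

$$N(x)\ge|\mu(x)|,\qquad|V(G)|\le f^t\|\mu\|_1.$$

Let $F_0$ consist of $f$ disjoint copies of $G$. Choose a set $C$ containing exactly $N(x)-\mu(x)$ vertices of $F_0$ of each view $x$. This is possible because $0\le N(x)-\mu(x)\le2N(x)\le fN(x)$. By (4),

$$|C|<|V(G)|-\alpha\|\mu\|_1\le(1-\varepsilon_t)|V(G)|=(1-\varepsilon_t)|V(F_0)|/f.$$

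It remains to make $C$ a cover. Fix a $t$-type $\tau$, and suppose $G$ has $m_\tau$ tuples of this type. In the type-$\tau$ tuples of $F_0$, the number of entries occupied by vertices of $C$ is

$$\sum_x\big(N(x)-\mu(x)\big)A(x,\tau)=\sum_xN(x)A(x,\tau)=fm_\tau.$$

This is exactly the number of type-$\tau$ tuples of $F_0$. Let $n_j$ of these entries be at position $j$. Partition the type-$\tau$ tuples into groups of sizes $n_0,\dots,n_{f-1}$. For each $j$, permute the $j$-th entries so that those from $C$ lie in group $j$.

Doing this for every $\tau$ is a $t$-rewiring after which every tuple meets $C$. Since $F_0$ is loopy, Claim 11 shows that the rewired frame is $t$-forced. ◀

### 6.4 Proof of Theorem 10

Fix the frame and cover of Lemma 13. We lift the frame to a hypergraph in which the relative order of identifiers reveals almost nothing. The strategy is that of [11], and we give a direct construction.

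**An almost invariant order.** Take a free generator $g_{c,j}$ for each port name $(c,j)$. Let $W$ be the set of reduced words of length at most $t+1$. We use the Magnus embedding [17]: the map $g_{c,j}\mapsto1+X_{c,j}$ embeds the free group into the group of integer power series with constant term 1 in noncommuting variables $X_{c,j}$. Choose $D$ so that the words of $W$ remain distinct when all terms of degree greater than $D$ are dropped.

Order the monomials by degree, breaking ties arbitrarily. For distinct $w,w'\in W$, let $a(w,w')$ be the first nonzero coefficient of $w-w'$. Write $w'\prec w$ if it is positive. Let $a_{\max}$ be the largest absolute value of these coefficients.

For $m>a_{\max}$, let $\Gamma$ be the finite group of all series with constant term 1, truncated at degree $D$, with coefficients modulo $m$. The words of $W$ are distinct in $\Gamma$. Order $\Gamma$ lexicographically, representing coefficients by $0,\dots,m-1$. Call $\gamma\in\Gamma$ *good* if, for all $w,w'\in W$,

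$$\gamma w'<\gamma w\iff w'\prec w.$$

The series $\gamma(w-w')$ has the same lowest-degree part as $w-w'$. Hence the first coefficient at which $\gamma w$ and $\gamma w'$ differ is at a monomial independent of $\gamma$, and there they differ by $a(w,w')$ modulo $m$. For uniform $\gamma$, that coefficient of $\gamma w'$ is uniform. The comparison is wrong only if adding $a(w,w')$ wraps around, which has probability at most $a_{\max}/m$.

So the fraction $\xi$ of elements that are not good is at most $|W|^2a_{\max}/m$. Choose $m$ so that $\xi<\min\{1/f,\varepsilon_t^2\}$.

**The lift.** Let $H$ have vertex set $V\times\Gamma$. For every tuple $e$ of color $c$ and every $\gamma\in\Gamma$, it has an edge named $(e,\gamma)$ with members

$$(e_j,\gamma g_{c,j}),\qquad j=0,\dots,f-1.$$

Ports are inherited from the frame and numbered lexicographically. The hypergraph has rank $f$ and maximum degree at most $\Delta$, and $C\times\Gamma$ is a cover.

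In the incidence graph, a step from a vertex through port $(c,j)$ multiplies the group coordinate on the right by $g_{c,j}^{-1}$. The reverse step multiplies it by $g_{c,j}$. Distinct non-backtracking walks of length at most $t+1$ from $(v,\gamma)$ therefore spell distinct words $w\in W$, and end at distinct group coordinates $\gamma w$.

It follows that $H$ has no repeated edges and that the radius-$t$ ball of $(v,\gamma)$ is a tree. This tree, with its ports, degrees and words, is determined by the $t$-view of $v$.

Order the processors by their group coordinates, breaking ties arbitrarily. If $\gamma$ is good, the ball of $(v,\gamma)$ is ordered by $\prec$. Thus the *ordered* ball depends only on the $t$-view of $v$.

**Identifiers.** Let $H$ have $N_0$ processors, and fix a deterministic $t$-round algorithm for $n$-processor networks. For each $b\le N_0$, color every $b$-subset $I\subseteq\{1,\dots,n\}$ by a list of outputs. The list records, for each vertex of $H$ whose ball has $b$ processors, its output when that ball receives the identifiers of $I$ in order.

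There are at most $2^{N_0}$ colors, independently of $n$. By Ramsey's theorem, for large $n$ there is a set of $N_0$ identifiers that is homogeneous for all these colorings. Assign them to $H$ in order, and give the remaining identifiers to isolated vertices. Vertices of $H$ with isomorphic ordered balls now have equal outputs. In particular, for good $\gamma$, the output of $(v,\gamma)$ depends only on the $t$-view of $v$.

**The output is too large.** Fix $v\in V$. Since the frame is $t$-forced, some tuple $e$, say of color $c$, has only entries with the same $t$-view as $v$. Since $\xi<1/f$, there is a $\gamma$ for which all $f$ elements $\gamma g_{c,j}$ are good. All members of the edge $(e,\gamma)$ then have the same output. This edge must be covered, so they are all selected.

Hence the algorithm selects $(v,\gamma')$ for every $v\in V$ and every good $\gamma'$. Its ratio is at least

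$$\frac{(1-\xi)|V|}{|C|}>f\,\frac{1-\varepsilon_t^2}{1-\varepsilon_t}=f(1+\varepsilon_t).\qquad◀$$

## 7 Proof of the Main Result

**Proof of Theorem 1(a).** If $\varepsilon=0$, take $T=\Delta$. Otherwise take

$$T=\min\left\{\Delta,\ \left\lceil\frac{4\log(1/\varepsilon)}{\log(1+\lambda)}\right\rceil\right\}.$$

If $T=\Delta$, then $\rho=0$. If $T<\Delta$, we use $\lambda\ge(1+\lambda)/2$ and $\log(1+\lambda)\le2\sqrt{1+\lambda}$ to get

$$\frac{T}{\ln\Delta}\ge\frac{4\lambda}{\log(1+\lambda)}\ge\sqrt{1+\lambda}.$$

Hence $\rho\le(1+\lambda)^{-T/2}\le\varepsilon^2\le\varepsilon/2$. In either case, Claim 7 gives ratio at most $f(1+\varepsilon)$. Observation 8 and Lemma 9 give the stated number of rounds and message length. ◀

**Proof of Theorem 1(b).** Let $k=\lfloor\Delta/f\rfloor$. Choose $\Delta_0(f)$ so that every $\Delta\ge\Delta_0(f)$ satisfies

$$\log\Delta\ge32f,\qquad\ln\frac{k}{8\log^2\Delta}\ge\frac{\log\Delta}{2}.$$

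Let $t=\lfloor T^*/(32f)\rfloor$. Since $\log\Delta\le T^*\le\Delta$ and $k\ge\Delta/(2f)$, we have $1\le t\le k/16$. By Theorem 10, it suffices to show that $\varepsilon\le\varepsilon_t$. This is immediate for $\varepsilon=0$, so assume $\varepsilon>0$.

We have $t\le\lambda\log\Delta$. There are two cases.

- If $t\le\log^2\Delta$, then $1/\varphi\le\max\{2,\,4t/\log\Delta\}\le4\lambda$.
- If $t>\log^2\Delta$, then $t<\lambda\sqrt t$, so $t<\lambda^2$. Hence $1/\varphi\le2t/\ln2\le3\lambda^2$.

In both cases $1/\varphi\le4\lambda^2$. Therefore

$$\begin{aligned}\log(1/\varepsilon_t)&=3+t\log(4f^2/\varphi)\\&\le3+t\,(6+2\log f)\log(1+\lambda)\\&\le3+\tfrac12\log(1/\varepsilon)\ \le\ \log(1/\varepsilon).\end{aligned}$$

For given $f$ and $\Delta$, only finitely many values of $t$ arise. So $n_0$ can be chosen to depend only on $f$ and $\Delta$. ◀

## 8 Discussion

For fixed $f$, the deterministic strictly local complexity of unweighted set cover rises from $\Theta(\log\Delta/\log\log\Delta)$ at ratio $f(1+\varepsilon)$, with $\varepsilon$ constant, to $\Theta(\Delta)$ at ratio $f$.

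**Dependence on the network size.** Suppose processors have identifiers from a range of size $\mathrm{poly}(n)$. In each edge with at least two members, join the members with the smallest and largest identifiers. The resulting graph has maximum degree at most $\Delta$, so it can be colored with $O(\Delta^2)$ colors in $O(\log^*n)$ rounds [16].

Use these colors as labels, with a code of length $L=O(\log\Delta)$ and distance $\ell$. Replace Stage 1 by $y\equiv1/(2\Delta)$ and $C_1=\emptyset$. Claims 5–7 then hold with $\rho=0$, which gives ratio $f$ in $O(f\log(f\Delta)+\log^*n)$ rounds. So Corollary 2 does need the running time to be independent of $n$.

**Dependence on the frequency.** With identifiers, the lower bound must weaken as $f$ grows. Letting each edge choose one member gives ratio $\Delta$ in a constant number of rounds, which suffices when $f\ge\Delta$.

Without identifiers or ports, there is no such loss for even $f$. Replace every vertex of a graph by $f/2$ twins. The optimum is unchanged and twins produce equal outputs, so an $f$-approximation yields a 2-approximation of the graph. In that model, the complexity is therefore $\Theta(\Delta)$ with absolute constants for all even $f\le\Delta/\log\Delta$.

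**Open questions.** We have not determined the tight dependence on $f$ when identifiers are available, or the smallest $n$ at which the linear lower bound takes effect. Theorem 1 also leaves open the exact transition between $\varepsilon=1/\Delta$ and the range $\varepsilon\ge2^{-(\log\Delta)^{0.99}}$, in which the algorithm of [6] is optimal for fixed $f$.
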